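# Horizon-Free ReLU Networks for Input-Constrained Model Predictive Control: Network Complexity and Stability Guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known bounds on the size of a ReLU network that can replace a model predictive controller grow either exponentially with the state dimension or with the prediction horizon. We remove both dependencies for stabilizable linear plants whose only constraint is a symmetric box on the input. Let the plant have $n_u$ inputs and $n$ eigenvalues outside the closed unit disk, and let $\eta\in(0,1)$. We show that a recurrent ReLU controller with one binary switch stabilizes, within the input bounds, any prescribed bounded subset of $(1-\eta)$ times the null controllable set. Apart from neurons that copy the state, its size is bounded by a polynomial in $n$, $n_u$ and $1/\eta$ that is the same for all plants. A memoryless ReLU network gives the same guarantee with size polynomial in these quantities and in the spread of the unstable growth rates. The spread drops out if the rates occupy a bounded number of time scales. The weights are real and depend on the plant, and no cost optimality is claimed. With state constraints, a bound of the first kind would yield polynomial-size networks for 3-SAT.

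## I. Introduction

Model predictive control (MPC) handles constraints by solving an optimal control problem at every step. Explicit MPC moves this work offline, but may need exponentially many regions [2]. ReLU neural networks (NNs) are a common substitute [3], and a trained network can be certified afterwards [4]. The question is how large the network has to be.

Li and You [1] gave a priori bounds on the width and depth that suffice for constraint satisfaction and convergence to a target set. Their bounds cover state constraints and do not involve the horizon explicitly. They are, however, exponential in the state dimension $n_x$, and they contain Lipschitz and Lyapunov constants of the given MPC. Networks that unroll an optimization algorithm [5], [6] avoid the exponent $n_x$, but their layers grow with the horizon. Two hidden layers represent any continuous piecewise affine law exactly [7], with no polynomial bound on the width.

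The literature on saturated control covers some special plants. If no eigenvalue lies outside the closed unit disk, linear feedback stabilizes any bounded set [8], and a small network of saturations stabilizes globally [9]. Simple laws also exist for at most two exponentially unstable modes [10]. For general plants, domains close to the maximal one are obtained by long-horizon MPC or by vertex control on polytopes [11].

The horizon cannot be bounded in terms of the dimension. For $x_{t+1}=\lambda x_t+u_t$ with $|u_t|\le1$ and $\lambda>1$, a state at $1-\eta$ of the null controllable interval needs at least $\ln(1/(2\eta))/\ln\lambda$ steps to reach the inner half of that interval. This number diverges as $\lambda\downarrow1$. We therefore ask whether a network can be both independent of the horizon, as in [1], and polynomial in the dimension.

Two difficulties arise. First, a small network can inspect only a few instants of the prediction. The errors this causes recur at every step, over arbitrarily long transients. We find coordinates in which their accumulated effect is polynomially bounded for every plant. Second, an error in a slow mode may be amplified by each faster time scale. We bound this amplification for memoryless networks, and we avoid it altogether by storing a compressed plan.

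The main contributions are as follows. The first two concern stabilizable plants with box input constraints and no state constraints. They hold on any prescribed bounded subset of $(1-\eta)$ times the null controllable set.

- **Memoryless networks.** A feedforward ReLU network of polynomial size suffices if the unstable growth rates have polynomial spread or occupy a bounded number of time scales (Theorem 1).
- **One polynomial for all plants.** With memory and a single switch, polynomial size suffices without any condition on the growth rates (Theorem 2). To our knowledge, this is the first such bound that is independent of the horizon and of the numerical data of the plant.
- **An obstruction for state constraints.** Extending Theorem 2 to state constraints would give polynomial-size networks for 3-SAT. For weights of polynomial bit length, it would give $\mathrm{NP}\subseteq\mathrm{P/poly}$ (Theorem 3).

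Section II formulates the problems. Sections III and IV treat memoryless and recurrent networks. Section V treats state constraints, and Section VI concludes. The proofs are in the Appendix.

**Notation.** $\|\cdot\|$ is the Euclidean or spectral norm, and $e_k$ is the $k$-th unit vector. A sequence $r$ has blocks $r(t)\in\mathbb R^{n_u}$, $t\in\mathbb N$, and scalar entries $r_i$. The norms $\|r\|_1,\|r\|_2,\|r\|_\infty$ and the pairing $\langle\cdot,\cdot\rangle$ run over all entries. Scalar functions act entrywise. The shift is $(Sr)(t):=r(t+1)$.

## II. Problem Formulation

### A. Input-constrained LTI systems

Consider
$$x_{t+1}=Ax_t+Bu_t,\qquad u_t\in\mathcal U:=[-1,1]^{n_u},\tag{1}$$
with $x_t\in\mathbb R^{n_x}$ and $(A,B)$ stabilizable. The *null controllable set* $\mathcal N$ consists of the states from which some admissible input sequence gives $x_t\to0$. It contains the domain of attraction of every MPC for (1), whatever the horizon and cost.

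Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $A$ with modulus greater than one, listed with multiplicity in order of non-increasing modulus. We assume $n\ge1$, since otherwise linear feedback suffices [8]. For $\eta\in(0,1)$, define
$$a_k:=1-|\lambda_k|^{-2},\qquad \varsigma:=a_1/a_n,\qquad \nu:=2nn_u/\eta .$$
We call $a_k$ the *growth rates* and $\varsigma$ their *spread*. The *number of time scales* $L$ is the least number of intervals $[s,\nu s]$ that cover $a_1,\dots,a_n$. Thus $L\le n$ and $\nu^{L-1}\le\varsigma$.

We write $\alpha\lesssim\beta$ if $\alpha\le\nu^c\beta$ for an absolute constant $c$. Such a bound is uniform over all plants.

### B. ReLU NN-based policies

A *memoryless* policy is a ReLU network
$$u_{\rm nn}=l_{n_d}\circ\sigma\circ\cdots\circ\sigma\circ l_1,\tag{2}$$
where the $l_i$ are affine maps with real coefficients and $\sigma=\max\{0,\cdot\}$. Its depth is $n_d$, and its width $n_w$ is the size of its largest hidden layer.

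A *recurrent policy with one switch* has a memory $z_t\in\mathbb R^{n_z}$ and three ReLU networks $\mathcal R_0,\mathcal R_1,\mathcal R_2$:
$$(u_t,z_{t+1})=\begin{cases}\mathcal R_1(x_t,z_t),&\mathcal R_0(x_t,z_t)\ge0,\\ \mathcal R_2(x_t,z_t),&\text{otherwise.}\end{cases}\tag{3}$$

A policy *stabilizes* a set of initial conditions if two conditions hold. The origin of the closed loop is locally exponentially stable. Every trajectory from the set has $u_t\in\mathcal U$ for all $t$ and converges to the origin.

### C. Objective of this work

Fix a bounded set $\mathcal X_0\subseteq(1-\eta)\mathcal N$.

**Problem 1 (Memoryless policy).** Bound, independently of any horizon, the width and depth of a policy (2) that stabilizes $\mathcal X_0$.

**Problem 2 (Recurrent policy).** Bound, in terms of the dimensions and $\eta$ alone, the size of a policy (3) that stabilizes $\mathcal X_0\times\mathcal Z$. Here $\mathcal Z$ must contain every memory value reachable from $z=0$ under arbitrary measurements.

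The condition on $\mathcal Z$ makes the controller recover from any disturbance that leaves the plant in $\mathcal X_0$. Unlike [1], we do not ask the network to approximate a prescribed MPC law. We ask only for the closed-loop guarantees.

## III. Network Complexity in Solving Problem 1

The construction has four steps. We choose coordinates for the unstable modes, sample the prediction horizon, dispose of the remaining modes, and unroll a soft-constrained MPC problem of infinite horizon.

### A. Coordinates adapted to the time scales

Let $\xi=Px\in\mathbb R^n$ be the quotient of the state by the modes of modulus at most one. Then $\xi_{t+1}=A_u\xi_t+B_uu_t$, and $(A_u,B_u)$ is controllable. Put
$$F:=A_u^{-1},\qquad G_t:=-F^{t+1}B_u .$$
Choose the coordinates of $\xi$ so that $\sum_tG_tG_t^\top=I$. Then $FF^\top+G_0G_0^\top=I$, and so $\|F\|\le1$. After a further orthogonal change, $F$ is in lower real Schur form with eigenvalues in the order $1/\lambda_1,\dots,1/\lambda_n$, where conjugate pairs are listed together.

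For a bounded sequence $r$ and $p\in\mathbb R^n$, define
$$X(r):=\sum_{t\ge0}G_t\,r(t),\qquad f_p(t):=G_t^\top p,\qquad\varphi_k:=f_{e_k}.$$
The $\varphi_k$ are orthonormal functions of Takenaka–Malmquist type [12]. Direct calculation gives
$$p^\top X(r)=\langle f_p,r\rangle,\qquad X(f_p)=p,\qquad Sf_p=f_{F^\top p},\tag{4}$$
$$A_uX(r)+B_ur(0)=X(Sr),\qquad A_u+B_uG_0^\top=F^\top.\tag{5}$$
By (5), we may regard $r$ as a *plan* for the state $X(r)$. Every trajectory satisfies $\xi_0=F^t\xi_t+\sum_{s<t}G_su_s$. Hence
$$P\mathcal X_0\subseteq\mathcal C:=\{X(r):\|r\|_\infty\le1-\eta\}.$$

We use two norms, the first for states and the second for errors made at each step:
$$\|p\|_a:=\max_k\sqrt{a_k}\,|p_k|,\qquad\|p\|_*:=\max_k|p_k|/\sqrt{a_k}.$$

**Lemma 1 (Plant-independent estimates).** Let $\tau_k:=\lceil8n^3/a_k\rceil$ and $Q:=I-F^\top F$. The following hold for all $t\in\mathbb N$ and all arguments.

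(a) $\|\varphi_k\|_\infty\lesssim\sqrt{a_k}$ and $\|S^t\varphi_k\|_1\lesssim2^{-t/\tau_k}/\sqrt{a_k}$.

(b) $\|f_p\|_\infty\lesssim\|p\|_a$, $\ \|X(r)\|_a\lesssim\|r\|_\infty$, $\ \|Fp\|_a\lesssim\|p\|_a$ and $\|(F^\top)^tp\|_a\lesssim\|p\|_a$.

(c) $\big\|\sum_{s<t}(F^\top)^s\Delta_s\big\|_a\lesssim\max_{s<t}\|\Delta_s\|_*$.

(d) $\|Qp\|_*\lesssim\|p\|_a$ and $\|B_uv\|_*\lesssim\|B_uv\|_a+\|v\|_\infty$.

*Proof.* See Appendix A.1.

### B. Sampling the prediction horizon

Evaluating $X(r)$ involves the whole future. For the plans we use, a few instants suffice. The idea is that of approximating a zonoid by a zonotope [13].

**Lemma 2.** For every $\delta\in(0,1)$ there is a linear map $\hat X$ with the following properties. It reads only $r(0)$ and $M\lesssim\delta^{-3}$ further entries of $r$. For every $p$ and every continuous non-decreasing $h:\mathbb R\to\mathbb R$, the sequence $r=h(f_p)$ satisfies
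$$\hat X(r)=X(r)+Fe\quad\text{for some }e\text{ with }\|e\|_a\le\delta\|r\|_\infty.\tag{6}$$

*Proof.* See Appendix A.2.

The factor $F$ in (6) keeps the error small after one step of the plant, however large the unstable eigenvalues are.

### C. The remaining modes

Write a policy for the unstable subsystem as $u_t=G_0^\top\xi_t+d_t$. Call it *robust* if there are $\bar w>0$ and $\bar d<\infty$ with the following property. For every initial condition under consideration and every sequence with $\|w_t\|_\infty\le\bar w$, the subsystem driven by $u_t+w_t$ satisfies
$$u_t+w_t\in\mathcal U\ \text{ for all }t,\qquad\sum_t\|d_t\|\le\bar d.$$
Both constants may depend on the plant.

**Lemma 3.** For every robust policy there is a matrix $K$ such that $A+BG_0^\top P+BK$ is Schur and the choice $w_t=Kx_t$ gives $\|w_t\|_\infty\le\bar w$ and $x_t\to0$ for all $x_0\in\mathcal X_0$.

*Proof.* See Appendix A.3.

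### D. A soft-constrained plan of infinite horizon

Let $\bar u:=1-\eta/2$. Let $\operatorname{sat}$ be the projection onto $[-\bar u,\bar u]$, and let
$$\operatorname{dz}(s):=s-\operatorname{sat}(s)=\sigma(s-\bar u)-\sigma(-s-\bar u).$$
For $\kappa\in(0,1)$, set
$$\psi(s):=s-(1-\kappa)\operatorname{dz}(s),\qquad N(p):=(1-\kappa)X(\operatorname{dz}f_p).$$
By (4), the sequence $\psi(f_p)$ is a plan for $\xi$ exactly when
$$p=\xi+N(p).\tag{7}$$
This is the optimality condition of minimum-energy MPC with infinite horizon and a quadratic penalty on inputs beyond $\bar u$.

**Lemma 4.** There is an absolute constant $c_0\ge1$ such that the following hold for $R:=\nu^{c_0L}$ and $\kappa:=\eta/(4R)$.

(a) There are $\chi\le\min\{\sqrt\varsigma,\nu^{O(L^2)}\}$ and a diagonal matrix $\Omega$ with $\sqrt{a_k}\le\Omega_{kk}\le\chi\sqrt{a_k}$ such that $N$ is a $(1-\kappa/2)$-contraction in both norms $\|\Omega\,\cdot\|$ and $\|\Omega^{-1}\cdot\|$. Hence (7) has a unique solution $p(\xi)$. The map $p(\cdot)$ is Lipschitz in $\|\cdot\|_*$ with constant $\Lambda:=2\sqrt n\,\chi/\kappa$.

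(b) If $\xi\in\mathcal C$, then $\|f_{p(\xi)}\|_\infty\le R$ and $\|\psi(f_{p(\xi)})\|_\infty\le1-\eta/4$.

*Proof.* See Appendix A.4.

### E. Bounds on the width and depth

The network unrolls (7) with $\hat X$ in place of $X$:
$$p^0=\xi,\qquad p^{j+1}=\xi+(1-\kappa)\hat X(\operatorname{dz}f_{p^j}),\quad j=0,\dots,J,\tag{8}$$
$$u_{\rm nn}(x)=G_0^\top p^{J+1}-(1-\kappa)\operatorname{dz}(G_0^\top p^J)+Kx.\tag{9}$$

**Theorem 1 (Network Complexity for Problem 1).** There is an absolute constant $c$ with the following property. For every stabilizable plant (1), every $\eta\in(0,1)$ and every bounded $\mathcal X_0\subseteq(1-\eta)\mathcal N$, some memoryless policy (2) with
$$n_w\le2n_x+\big(\nu\min\{\varsigma,\nu^{L^2}\}\big)^c,\qquad n_d\le\nu^{cL}\le(\nu\varsigma)^c$$
stabilizes $\mathcal X_0$.

*Proof.* See Appendix A.5.

Theorem 1 has three implications.

- The exponent depends on the number of time scales instead of the state dimension. For bounded $L$ the size is polynomial, however slow the modes are and however far apart the scales lie.
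- Oscillation frequencies, Jordan structure and the conditioning of $(A,B)$ do not enter the bound.
- Suppose (1) is obtained by sampling a continuous-time plant with unstable poles $s_k$. By concavity of $1-e^{-s}$, we have $\varsigma\le\max_k\operatorname{Re}s_k/\min_k\operatorname{Re}s_k$. The size is therefore bounded uniformly over all sampling periods that preserve stabilizability.

## IV. Network Complexity in Solving Problem 2

### A. Motivation for storing the plan

The policy (9) recomputes its plan at every step, so its accuracy must offset the sensitivity $\Lambda$ of that plan. A stored plan does not have this problem. It is enough to track it by linear feedback, as in tube MPC [14]. Two things are then needed: a plan of infinite length with a short description, and a tracker that does not know the nominal state exactly.

### B. Planning and tracking

The memory is $z=(z^0,\dots,z^{J-1})$ with $z^j\in\mathbb R^n$. The plan it encodes and the residual of that plan are
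$$r_z:=\frac1J\sum_{j<J}\operatorname{sat}(f_{z^j}),\qquad y(\xi,z):=\xi-\hat X(r_z).$$
Every such plan satisfies $\|r_z\|_\infty\le\bar u$.

Let $H:=\operatorname{diag}(a_1,\dots,a_n)$. For a gain $\gamma>0$, the *planner* $z=\Phi(\xi)$ is defined by
$$q^0=0,\qquad z^j=\gamma Hq^j,\qquad q^{j+1}=q^j+\xi-\hat X(\operatorname{sat}f_{z^j}).\tag{10}$$
This is the herding iteration [15], applied to nearly bang-bang inputs.

**Lemma 5 (Planning).** Let $\delta\le\nu^{-c}$ for a sufficiently large absolute constant $c$. There are $J\lesssim\delta^{-2}$ and $\gamma>0$ such that $\|y(\xi,\Phi(\xi))\|_a\le\delta$ for all $\xi\in\mathcal C$.

*Proof.* See Appendix B.1.

The *tracker* is
$$u=r_z(0)+G_0^\top y(\xi,z),\qquad z^j\leftarrow F^\top z^j\quad(j<J).\tag{11}$$
By (4), this update shifts the plan by one step.

**Lemma 6 (Tracking).** There is a number $\Gamma$ with $1\le\Gamma\lesssim1$, independent of $\delta$ and $J$, such that the following holds. Suppose (11) runs from time $t_0$, and the subsystem receives $u_t+w_t$ with $\|B_uw_t\|_*\le\delta$. Then
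$$\|y(\xi_t,z_t)\|_a\le\Gamma\big(\|y(\xi_{t_0},z_{t_0})\|_a+\delta\big)\quad\text{for all }t\ge t_0.$$

*Proof.* See Appendix B.2.

### C. A polynomial bound for all plants

At each step, the controller first overwrites $z$ by $\Phi(\xi)$ if
$$\min\big\{\delta-\|y(\xi,\Phi(\xi))\|_a,\ \|y(\xi,z)\|_a-3\Gamma\delta\big\}\ge0,\tag{12}$$
that is, if a new plan fits the state and the stored plan does not. It then applies (11) and adds $Kx$ to the input.

**Theorem 2 (Network Complexity for Problem 2).** There is an absolute constant $c$ with the following property. For every stabilizable plant (1), every $\eta\in(0,1)$ and every bounded $\mathcal X_0\subseteq(1-\eta)\mathcal N$, Problem 2 is solved by a policy (3) whose memory and three networks satisfy
$$n_z\le\Big(\frac{2nn_u}{\eta}\Big)^c,\qquad n_d\le\Big(\frac{2nn_u}{\eta}\Big)^c,\qquad n_w\le2n_x+\Big(\frac{2nn_u}{\eta}\Big)^c.$$
On each trajectory from $\mathcal X_0\times\mathcal Z$, the memory is overwritten at most once.

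*Proof.* See Appendix B.3.

**Remark 1.** If the memory is initialized as $z_0=\Phi(Px_0)$, the switch never fires. The online controller is then a linear recursion and a ReLU network with one hidden layer.

**Remark 2.** Theorems 1 and 2 are existence results that count neurons. The constant $c$ obtained from the proofs is large. The weights and the convergence rate depend on the plant, and the closed-loop cost is not compared with that of any MPC.

## V. An Obstruction for State Constraints

Add a constraint $x_t\in\mathcal X$ to (1). Let $\mathcal N_{\mathcal X}$ be the set of states that can be steered asymptotically to the origin within both constraints. State constraints can make a decision taken in the first few steps bind exponentially far in the future.

**Theorem 3.** For every $m\ge3$ there are a Schur stable rational plant (1), a symmetric polytope $\mathcal X$ with the origin in its interior, and $\eta>0$ such that:

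(a) the dimensions, the number of facets, the bit length of the data and $1/\eta$ are polynomial in $m$;

(b) if a policy (2), or a policy (3) with a fixed initial memory, has $\Sigma$ neurons and memory cells and keeps $x_t\in\mathcal X$ from every $x_0\in(1-\eta)\mathcal N_{\mathcal X}$, then 3-SAT on $m$ variables is decided by a feedforward network of $\operatorname{poly}(m,\Sigma)$ ReLU units and switches.

In particular, if such policies exist for all $m$ with rational coefficients of polynomial total length, then $\mathrm{NP}\subseteq\mathrm{P/poly}$.

*Proof.* See Appendix C.

## VI. Conclusion and Future Work

For linear plants with box input constraints, the stability and constraint guarantees of MPC can be obtained on nearly the largest possible domain by networks whose size does not depend on the horizon. With memory and one switch, a single polynomial in the dimensions and $1/\eta$ covers all stabilizable plants. For memoryless networks, the bound is polynomial when the growth rates have polynomial spread or occupy boundedly many time scales. We do not know whether this restriction can be removed. Other open problems are to lower the exponents and to add guarantees on a quadratic cost.

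## Appendix

### A. Proofs of the Results in Section III

#### A.1 Proof of Lemma 1

We use the following theorem of Davies and Simon [16]. If $Y$ is an $l\times l$ matrix, $|\zeta|\ge\|Y\|$ and $\zeta\notin\operatorname{spec}Y$, then
$$\|(\zeta I-Y)^{-1}\|\le\frac{\cot(\pi/(4l))}{\operatorname{dist}(\zeta,\operatorname{spec}Y)}.$$

*Decay.* Fix $k$. The span of the $e_j$ with $a_j\ge a_k$ is invariant under $F^\top$. Let $Y$ be the restriction of $F^\top$ to it. Then $\|Y\|\le1$, and the eigenvalues $\mu_j$ of $Y$ satisfy $1-|\mu_j|^2\ge a_k$. For a unit vector $v$, Parseval's identity gives
$$\sum_{t\ge0}\|Y^tv\|^2\le\Big(\frac{4n}\pi\Big)^2\sum_j\frac1{2\pi}\int_0^{2\pi}\frac{d\theta}{|e^{\mathrm i\theta}-\mu_j|^2}\le\frac{2n^3}{a_k}.$$
The terms on the left are non-increasing, so $\|Y^{\tau_k}\|\le1/2$. Hence $\|S^t\varphi_k\|_2=\|Y^te_k\|\le2^{1-t/\tau_k}$. The Cauchy–Schwarz inequality on time windows of length $\tau_k$ yields
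$$\|S^t\varphi_k\|_1\le4\sqrt{n_u\tau_k}\,2^{-t/\tau_k}.$$
This is the second bound in (a).

*Slow subspaces.* The space $\mathcal V_k:=\operatorname{span}\{e_j:a_j\le a_k\}$ is invariant under $F$. Let $F_k$ be the restriction of $F$ to it, and let $\Pi_k$ be the orthogonal projection onto it.

The squared Frobenius norm of a matrix is at least the sum of the squared moduli of its eigenvalues. So the positive semidefinite matrices $I-F_k^\top F_k$ and $I-F_kF_k^\top$ have trace at most $na_k$. The first is the compression of $Q\succeq0$ to $\mathcal V_k$. The second dominates the compression of $G_0G_0^\top=I-FF^\top$. Therefore, for $v\in\mathcal V_k$ and $v'\in\mathcal V_j$ of norm at most one,
$$|v^\top Qv'|\le n\sqrt{a_ka_j},\qquad\|\Pi_kG_0\|\le\sqrt{na_k}.\tag{13}$$

*Amplitude.* Let $a_j>a_k$, so that $e_j\perp\mathcal V_k$. Write a unit vector $v\in\mathcal V_k$ as $v=Fv''+(I-F_kF_k^\top)v$ with $v'':=F_k^\top v\in\mathcal V_k$. Since $(Fv'')^\top Fe_j=-v''^\top Qe_j$, (13) gives
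$$|v^\top Fe_j|\le n\sqrt{a_ka_j}+na_k\le2n\sqrt{a_ka_j}.$$
Moreover,
$$\Pi_kG_{t+1}=F_k\Pi_kG_t+\sum_{j:\,a_j>a_k}(\Pi_kFe_j)\,\varphi_j(t)^\top.$$
Iterating this identity with $\|F_k\|\le1$, we obtain
$$\|\Pi_kG_t\|\le\sqrt{na_k}+2n\sqrt{a_k}\sum_j\sqrt{a_j}\,\|\varphi_j\|_1\lesssim\sqrt{a_k}.$$
As $e_k\in\mathcal V_k$, this completes (a).

*Part (b).* The first two bounds follow from (a), since $f_p=\sum_kp_k\varphi_k$ and $X(r)_k=\langle\varphi_k,r\rangle$. They imply the other two. Indeed, $(F^\top)^tp=X(S^tf_p)$, and $Fp$ is the image under $X$ of $f_p$ delayed by one step.

*Part (c).* The vector in (c) equals $X(\sum_{s<t}S^sf_{\Delta_s})$. Each entry of the sequence in parentheses is at most
$$\max_s\|\Delta_s\|_*\sum_k\sqrt{a_k}\,\|\varphi_k\|_1\lesssim\max_s\|\Delta_s\|_*$$
in modulus. Now apply (b).

*Part (d).* By (13), $|(Qp)_k|\le n^2\sqrt{a_k}\|p\|_a$. Next, $B_uv=QB_uv-F^\top G_0v$. Since $Fe_k\in\mathcal V_k$, (13) gives $|(F^\top G_0v)_k|\le\sqrt{na_k}\|v\|$. The second bound in (d) follows. ∎

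#### A.2 Proof of Lemma 2

We use the theorem of Vapnik and Chervonenkis [17] for open half-spaces in $\mathbb R^n$. For every discrete probability measure and every $\delta'\in(0,1)$, there is a multiset of $O(n\delta'^{-2}\log(2n/\delta'))$ atoms whose empirical measure differs from the given measure by at most $\delta'$ on every open half-space.

Let $g_i\in\mathbb R^n$ be the columns of $[G_0\ G_1\ \cdots]$, so that $(f_p)_i=g_i^\top p$. For each $k$, the positive and negative parts of $\varphi_k$ define two finite measures on the points $g_i$. Replace each nonzero one by such an empirical measure, scaled to the same total mass. Let $\tilde X(r)_k$ be the difference of the two resulting integrals of $r$.

For $r=h(f_p)$, each set $\{i:r_i>s\}$ is empty, full, or cut out by an open half-space. Integrating over $|s|\le\|r\|_\infty$ gives
$$|\tilde X(r)_k-X(r)_k|\le2\delta'\|\varphi_k\|_1\|r\|_\infty.$$
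By Lemma 1(a), we can choose $\delta'$ with $1/\delta'\lesssim1/\delta$ so that $\|\tilde X(r)-X(r)\|_a\le\delta\|r\|_\infty$. The number of entries read is $\lesssim\delta^{-3}$.

Finally, set $\hat X(r):=G_0r(0)+F\tilde X(Sr)$. We have $X(r)=G_0r(0)+FX(Sr)$ and $Sr=h(f_{F^\top p})$, so (6) follows. ∎

#### A.3 Proof of Lemma 3

The matrix $A_1:=A+BG_0^\top P$ acts as $A$ on $\ker P$ and, by (5), as $F^\top$ on the quotient. So its spectral radius is at most one, and $(A_1,B)$ is stabilizable. For such a pair and any $\epsilon>0$, the low-gain theorem [8] provides $K$ such that $A_1+BK$ is Schur and $\sup_t\|K(A_1+BK)^t\|\le\epsilon$.

The closed loop is $x_{t+1}=(A_1+BK)x_t+Bd_t$. Suppose $\|w_s\|_\infty\le\bar w$ for $s<t$. By robustness and causality, $\sum_{s<t}\|d_s\|\le\bar d$. Hence
$$\|w_t\|\le\epsilon(\|x_0\|+\|B\|\bar d).$$
For small $\epsilon$, this is at most $\bar w$ for all $x_0\in\mathcal X_0$. By induction the bound holds at all times. Then $d_t\to0$, and so $x_t\to0$. ∎

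#### A.4 Proof of Lemma 4

*Part (a).* The difference quotients of $\operatorname{dz}$ lie in $[0,1]$. Hence
$$N(p)-N(p')=(1-\kappa)W(p-p'),\qquad W_{jk}=\langle\varphi_j,D\varphi_k\rangle,$$
where $D$ multiplies each entry by a number in $[0,1]$ that depends on $p$ and $p'$. Thus $0\preceq W\preceq I$. By Lemma 1(a), $|W_{jk}|\lesssim\sqrt{a_k/a_j}$.

For $\mu\ge1$, define $\Omega=\operatorname{diag}(\omega_k)$ by
$$\omega_1=\sqrt{a_1},\qquad\frac{\omega_k}{\omega_{k+1}}=\max\Big\{1,\frac1\mu\sqrt{\frac{a_k}{a_{k+1}}}\Big\}.$$
Then $\sqrt{a_k}\le\omega_k\le\chi\sqrt{a_k}$ with $\chi:=\prod_{k<n}\min\{\sqrt{a_k/a_{k+1}},\mu\}$.

Let $j<k$. If $\omega_j=\omega_k$, the $(j,k)$ and $(k,j)$ entries of $\Omega W\Omega^{-1}-W$ vanish. Otherwise $1<\omega_j/\omega_k\le\sqrt{a_j/a_k}/\mu$, and both entries are at most $(\omega_j/\omega_k)|W_{jk}|\lesssim1/\mu$ in modulus.

Some $\mu\lesssim1/\kappa$ therefore gives $\|\Omega W\Omega^{-1}\|\le1+\kappa/2$ for every $D$. By transposition, the same holds for $\Omega^{-1}W\Omega$. Since $(1-\kappa)(1+\kappa/2)\le1-\kappa/2$, both contraction claims follow. The Lipschitz constant follows from (7) and
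$$\|p\|_*/\chi\le\|\Omega^{-1}p\|\le\sqrt n\,\|p\|_*.$$

Clearly $\chi\le\sqrt\varsigma$. Split the indices into $L$ consecutive groups, within each of which the rates differ by a factor of at most $\nu$. This gives $\chi\le\nu^{L/2}\mu^{L-1}=\nu^{O(L^2)}$.

*Part (b).* Let $\xi\in\mathcal C$ and $p=p(\xi)$. We bound $p$ one group at a time, starting with the slowest. Let $l$ be the last index of a group. Let $q$ be $p$ with the coordinates beyond $l$ set to zero, and put
$$h:=f_q,\qquad b:=1+\|f_{p-q}\|_\infty.$$
For the slowest group, $b=1$. Assume $b\le R$, so that $\kappa b\le1$.

If $|h_i|>b$, then $(f_p)_i$ has the sign of $h_i$ and modulus above one. In that case $h_i\psi((f_p)_i)\ge\bar u|h_i|$. If $|h_i|\le b$, then $|\psi((f_p)_i)|\le1+2\kappa b\le3$. By (4),
$$(1-\eta)\|h\|_1\ge q^\top\xi=\langle h,\psi(f_p)\rangle\ge\bar u\|h\|_1-4\sum_i\min\{|h_i|,b\}.$$
Hence, for every $t$,
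$$\tfrac\eta8\|h\|_1\le n_utb+\|S^th\|_1.\tag{14}$$

By Lemma 1(a), $|q_k|=|\langle\varphi_k,h\rangle|\lesssim\sqrt{a_k}\|h\|_1$. Since $\tau_k\le\tau_l$ for $k\le l$, it follows that $\|S^th\|_1\lesssim2^{-t/\tau_l}\|h\|_1$. So some $t\lesssim1/a_l$ makes the last term of (14) at most $\eta\|h\|_1/16$. We conclude that $\|h\|_1\lesssim b/a_l$.

For $k$ in the group of $l$, this gives $\sqrt{a_k}|p_k|\lesssim(a_k/a_l)b\lesssim b$. By Lemma 1(b), the value of $b$ for the next group is at most $\nu^{c_0}b$. The exponent $c_0$ is absolute, because $\kappa$ entered only through $\kappa b\le1$.

Thus the assumption $b\le R$ holds at each of the $L$ steps, and at the end $\|f_p\|_\infty\le R$. Finally, $\|\psi(f_p)\|_\infty\le\bar u+\kappa R=1-\eta/4$. ∎

#### A.5 Proof of Theorem 1

Let $\epsilon\in(0,1)$ be a parameter, fixed in Step 3.

*Step 1: accuracy of (8).* Write $p=p(\xi)$. By (6) and Lemma 1(b), replacing $X$ by $\hat X$ changes $N(p^j)$ by at most $\delta_1\|\Omega p^j\|$ in the norm $\|\Omega\,\cdot\|$, where $\delta_1\lesssim\chi\delta$. Also, $\|\Omega(p^0-p)\|=\|\Omega N(p)\|\le\|\Omega p\|$. If $\delta_1\le\kappa/4$, Lemma 4(a) gives
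$$\|\Omega(p^j-p)\|\le\big((1-\kappa/4)^j+4\delta_1/\kappa\big)\|\Omega p\|.$$
We have $\|p\|_a\le\|\Omega p\|\le\sqrt n\chi\|p\|_a$ for every vector $p$. We can therefore choose $\delta\le\epsilon$ and $J$ with
$$1/\delta\lesssim\chi^2/(\kappa\epsilon),\qquad J\lesssim\kappa^{-1}\ln(2n\chi/\epsilon),\tag{15}$$
such that $\|p^j-p\|_a\le\epsilon\|p\|_a$ for $j\in\{J,J+1\}$ and all $\xi$.

*Step 2: error in one step.* Define
$$r:=\psi(f_p),\qquad\hat r:=f_{p^{J+1}}-(1-\kappa)\operatorname{dz}f_{p^J}.$$
Without the term $Kx$, the input (9) is $u=\hat r(0)$. By Step 1 and Lemma 1(b), $\|\hat r-r\|_\infty\lesssim\epsilon\|p\|_a$.

By (6) and (8), $X(\hat r)=\xi+Fe$ with $\|e\|_a\lesssim\epsilon\|p\|_a$, whereas $X(r)=\xi$. Applying (5) to $\hat r-r$ gives
$$B_u(u-r(0))=X(S(\hat r-r))-e.$$
The right-hand side is $\lesssim\epsilon\|p\|_a$ in the norm $\|\cdot\|_a$. Lemma 1(d) then yields
$$\|B_u(u-r(0))\|_*\lesssim\epsilon\|p\|_a.\tag{16}$$

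*Step 3: closed loop.* Choose $\bar w\le\epsilon$ so that $\|w\|_\infty\le\bar w$ implies $\|B_uw\|_*\le\epsilon$. Drive the subsystem by $u_t+w_t$ from $\xi_0\in\mathcal C$, and put $p_t:=p(\xi_t)$.

By (4) and (5), the exact input $r(0)$ would move $\xi_t$ to $X(\psi(f_{F^\top p_t}))$. At that state, the solution of (7) is $F^\top p_t$. Hence (16) and Lemma 4(a) give
$$p_{t+1}=F^\top p_t+\Delta_t,\qquad\|\Delta_t\|_*\lesssim\Lambda\epsilon(1+\|p_t\|_a).$$
We claim that
$$\|f_{p_t}-S^tf_{p_0}\|_\infty\le\eta/16\quad\text{for all }t.\tag{17}$$
Suppose this holds at all times $s<t$. Then $\|p_s\|_a\lesssim R$ by Lemmas 4(b) and 1(b). By Lemma 1(b) and (c), the left-hand side of (17) is $\lesssim\Lambda\epsilon R$.

Fix $\epsilon:=\nu^{-c}/(\Lambda R)$ with a large absolute $c$. This closes the induction. It also makes $\|\hat r-r\|_\infty$ and $\bar w$ at most $\eta/16$ along the trajectory. As $\psi$ is 1-Lipschitz, Lemma 4(b) gives
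$$\|u_t+w_t\|_\infty\le1-\eta/4+3\eta/16<1.$$

The vectors $p_0$ form a bounded set, so $\|S^tf_{p_0}\|_\infty\to0$ uniformly. By (17), there is a common time after which $\|f_{p_t}\|_\infty\le\bar u$. From then on $\xi_t=p_t$, the iteration (8) is stationary, and $u_t=G_0^\top\xi_t$. Before that time, $d_t$ is uniformly bounded. The policy is therefore robust, and Lemma 3 supplies $K$. Near the origin, the closed loop is linear with the Schur matrix of that lemma.

*Step 4: size.* Each step of (8) is one hidden layer. It has $2n_x$ neurons that carry $x$ and $2(M+n_u)$ neurons that evaluate $\operatorname{dz}$. The output (9) is linear in the last such layer.

Both $R$ and $\chi$ are bounded by an absolute power of $\nu\min\{\varsigma,\nu^{L^2}\}$. By (15) and Lemma 2, so is $M$. Finally, $\ln(2n\chi/\epsilon)=O(L^2\ln\nu)\lesssim1$, so $J\lesssim R=\nu^{c_0L}$. ∎

### B. Proofs of the Results in Section IV

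#### B.1 Proof of Lemma 5

Let $\xi\in\mathcal C$ and $\|q\|_H^2:=q^\top Hq$, so that $\|q\|_a\le\|q\|_H\le\sqrt n\|q\|_a$. By Lemmas 1(b) and 2, the increments $v^j:=q^{j+1}-q^j$ satisfy $\|v^j\|_H\lesssim1$ for every $\gamma$.

Put $h:=f_{Hq^j}$. By (4) and (6), there is $e$ with $\|e\|_a\le\delta$ such that
$$(q^j)^\top Hv^j\le(1-\eta)\|h\|_1-\langle h,\operatorname{sat}(\gamma h)\rangle+\|h\|_1\|f_{Fe}\|_\infty.$$
The assumption on $\delta$ ensures $\|f_{Fe}\|_\infty\le\eta/2$. Moreover,
$$\langle h,\operatorname{sat}(\gamma h)\rangle\ge\bar u\|h\|_1-\sum_i\min\{|h_i|,1/\gamma\}.$$
The multiples of $\|h\|_1$ cancel, which leaves
$$(q^j)^\top Hv^j\le\sum_i\min\{|h_i|,1/\gamma\}.$$

For fixed $J$, the vectors $q^j$ with $j\le J$ are bounded independently of $\gamma$ and $\xi$. So all the sequences $|h|$ are dominated by one summable sequence. By dominated convergence, the last sum is at most one for large $\gamma$.

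Then $\|q^{j+1}\|_H^2\le\|q^j\|_H^2+2+\|v^j\|_H^2$, and hence $\|q^J\|_H^2\lesssim J$. Summing (10) gives $y(\xi,\Phi(\xi))=q^J/J$. Its norm $\|\cdot\|_a$ is $\lesssim J^{-1/2}$, which is at most $\delta$ for some $J\lesssim\delta^{-2}$. ∎

#### B.2 Proof of Lemma 6

Averaging (6) gives $\hat X(r_{z_t})=X(r_{z_t})+F\tilde e_t$ with $\|\tilde e_t\|_a\le\delta$. Consider the true mismatch $\varepsilon_t:=\xi_t-X(r_{z_t})$, so that
$$y(\xi_t,z_t)=\varepsilon_t-F\tilde e_t.$$
We have $r_{z_{t+1}}=Sr_{z_t}$. By (5), $B_uG_0^\top F=-Q$ and
$$\varepsilon_{t+1}=A_u\varepsilon_t+B_uG_0^\top(\varepsilon_t-F\tilde e_t)+B_uw_t=F^\top\varepsilon_t+Q\tilde e_t+B_uw_t.$$
Lemma 1(d) gives $\|Q\tilde e_t+B_uw_t\|_*\lesssim\delta$. By Lemma 1(b) and (c), $\|\varepsilon_t\|_a\lesssim\|\varepsilon_{t_0}\|_a+\delta$. The claim follows, since $\|F\tilde e_t\|_a\lesssim\delta$. ∎

#### B.3 Proof of Theorem 2

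Take $\delta:=\nu^{-c}$ with a large absolute $c$, and take $J$ and $\gamma$ from Lemma 5.

*Memory set.* If (12) holds, then $\|\xi\|_a\le\delta+\|\hat X(r_{\Phi(\xi)})\|_a\lesssim1$. Since $\Phi$ is continuous, there is a number $\bar z>0$ that bounds the Euclidean norm of every block ever written to the memory. As $\|F\|\le1$, the set
$$\mathcal Z:=\{z:\|z^j\|\le\bar z\text{ for all }j\}$$
is invariant under arbitrary measurements. It also contains $0$.

*Constraints.* Choose $\bar w\le\eta/4$ so that $\|w\|_\infty\le\bar w$ implies $\|B_uw\|_*\le\delta$. Let $\xi_0\in\mathcal C$ and $z_0\in\mathcal Z$.

By Lemma 5 and (12), the residual in use at time $0$ has norm at most $3\Gamma\delta$. By Lemma 6, it remains at most $4\Gamma^2\delta$ as long as no overwrite occurs. At an overwrite it drops to at most $\delta$. Lemma 6 then keeps it at most $2\Gamma\delta$, so (12) never holds again.

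Hence $\|G_0^\top y\|_\infty\lesssim\delta$ at all times. For large $c$ this is at most $\eta/4$, and
$$\|u_t+w_t\|_\infty\le\bar u+\eta/4+\eta/4=1.$$

*Convergence.* The term $d=r_z(0)-G_0^\top\hat X(r_z)$ is a Lipschitz function of $z$ that vanishes at $0$. The memory stays in $\mathcal Z$ and decays exponentially, apart from at most one overwrite. So $\sum_t\|d_t\|$ is uniformly bounded, and the policy is robust. With $K$ from Lemma 3, we obtain $(x_t,z_t)\to0$.

Near the origin, (12) fails. There the closed loop is a cascade of two Schur linear systems with a Lipschitz coupling, so it is exponentially stable.

*Size.* The memory has dimension $nJ$. Each of the $J$ layers of the planner evaluates $M+n_u$ saturations and carries $x$ together with $O(nJ)$ further numbers. Each residual takes $J(M+n_u)$ saturations. The norms and the minimum in (12) take $O(n)$ more ReLU operations.

Let $\mathcal R_0$ compute the left-hand side of (12). Let $\mathcal R_1$ and $\mathcal R_2$ compute (11), with $Kx$ added, from $\Phi(\xi)$ and from $z$ respectively. Since $J\lesssim1$ and $M\lesssim1$, the stated bounds follow. ∎

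### C. Proof of Theorem 3

We encode assignments by residues modulo primes, as in [18], and finish with the selector argument of Ko [19]. Formulas are sets of clauses, each on three distinct variables.

*Encoding of formulas.* Let $\pi_1,\dots,\pi_m$ be the first $m$ primes, and let $\ell:=\lceil\log_2\prod_i\pi_i\rceil$. Time $t$ encodes the assignment in which variable $i$ is true exactly when $\pi_i\mid t$. By the Chinese remainder theorem, every assignment occurs in any $2^\ell$ consecutive times.

For each triple of variables, take a cyclic shift register whose length is the product of the three primes. Given a formula $C$, load the register so that its first cell at time $t$ is $1$ if $C$ contains the clause on this triple that is violated at time $t$, and $0$ otherwise. The loading is linear in the clause indicators of $C$. The sum of all first cells counts the violated clauses. We use two banks of registers, for formulas $C^+$ and $C^-$, with sums $V^+$ and $V^-$.

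*Auxiliary system.* Add a constant state $o$ and, for $j=0,\dots,\ell$, an input $u_j$ and four states:
$$g_j^+=(1-2^{-j})g_j,\qquad s_j^+=s_j+2^{-j}u_j,\qquad\hat g_j^+=g_j,\qquad\hat u_j^+=u_j.$$
In this display, the superscript $+$ denotes the next value. Initially $o=g_j=1$ and $s_j=\hat g_j=\hat u_j=0$. Consider the constraints
$$|\hat u_j|\le\hat g_j\ \ (j\le\ell),\qquad|s_j-s_{j+1}|\le g_{j+1}\ \ (j<\ell),\qquad o-g_\ell\pm s_\ell\le2V^\pm.\tag{18}$$

Suppose $C^+$ is unsatisfiable. Then $V^+\ge1$, and the inputs $u_j=g_j$ give $s_j=1-g_j$ and satisfy (18) at all times. If $C^-$ is unsatisfiable, the inputs $u_j=-g_j$ do the same. In both cases, all states and inputs stay in $[-1,1]$. Write each inequality of (18) as $\alpha^\top x\le0$. On these trajectories, $\alpha^\top x\ge-\beta$ with $\beta:=2m^3$.

*The plant.* Set
$$\epsilon:=\frac1{100\ell^2},\quad k:=\lceil\ln(1/\epsilon)\rceil,\quad t_j:=k2^j,\quad\eta:=\frac\epsilon{4\beta},\quad\rho:=1-\frac\eta{t_{\ell+1}}.$$
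The plant is the auxiliary system with both system matrices multiplied by $\rho$, so it is Schur stable. Let $\mathcal X$ be defined by $\|x\|_\infty\le1$ and by $|o+\alpha^\top x/\beta|\le1$ for each inequality of (18). Then (a) holds.

Multiplying the trajectories above by $\rho^t$ shows that the initial state lies in $\mathcal N_{\mathcal X}$ whenever at least one formula is unsatisfiable.

*What a safe policy reveals.* Assume at least one formula is unsatisfiable. Run the policy from $(1-\eta)$ times the initial state, and divide all states and inputs at time $t$ by $(1-\eta)\rho^t$. This gives a trajectory of the auxiliary system. For $t\le t_{\ell+1}$, the divisor is at least $(1-\eta)^2\ge1/(1+4\eta)$. So (18) holds up to an additive error $\epsilon$.

For $t\ge t_j$ we have $g_j\le\epsilon$. Hence $|u_j|\le2\epsilon$ for $t_j\le t<t_{j+1}$, and $s_j$ changes by at most $2k\epsilon$ on $[t_j,t_{j+1}]$. For $j<\ell$, we also have $|s_j-s_{j+1}|\le2\epsilon$ at time $t_{j+1}$. Chaining these estimates gives
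$$|s_\ell(t)-s_0(k)|\le(\ell+1)(2k+2)\epsilon<1/2,\qquad t\in[t_\ell,t_{\ell+1}].$$

If $C^+$ is satisfiable, then $V^+(t)=0$ at some time in this interval. At that time $s_\ell(t)\le-1+2\epsilon$, so $s_0(k)<0$. Symmetrically, if $C^-$ is satisfiable, then $s_0(k)>0$. Denote $s_0(k)$ by $\vartheta(C^+,C^-)$. It is computed from the clause indicators by $k$ copies of the policy and the plant.

*Deciding satisfiability.* Say that an unsatisfiable formula $C'$ *certifies* a formula $C$ if $\vartheta(C,C')\ge0$ or $\vartheta(C',C)\le0$. By the preceding paragraph, no satisfiable formula is ever certified.

Of any two unsatisfiable formulas, equal or not, one certifies the other. Hence every nonempty set of unsatisfiable formulas has a member that certifies at least half of the set. There are at most $2^{2m^3}$ formulas, so some list of at most $2m^3+1$ unsatisfiable formulas certifies all unsatisfiable ones.

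Hard-wire this list, and declare $C$ unsatisfiable exactly when a member of the list certifies it. This network proves (b). If the coefficients of the policy are rational and of polynomial total length, all intermediate values have polynomial length. The network is then simulated by a Boolean circuit of polynomial size. ∎
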